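\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,times}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ud}{{\rm d}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\title[An index strategy for the dual model]{An index strategy for the dual model\\ with a common dividend cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study dividends with capital injection for a group of $n$ lines, each driven by a spectrally positive L\'evy process with finite mean and non-monotone paths. The dividend rate is capped for each line and also for the group. The equation of P\'erez and Yamazaki for the optimal refraction level defines an explicit Whittle index, and we consider the strategy that pays from the lines with the highest positive indices. For every $n$, every initial state and any dependence between the components of the driving L\'evy process, we enclose its value and the optimal value between two integrals that differ only in the order of an expectation and a positive part.

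Suppose further that the lines are independent, the caps exceed the mean profits, and the group starts in equilibrium. If no individual cap exceeds the common one, the strategy earns at least $1-1/e$ of the optimal gain from paying dividends. If there are finitely many types of line and the common cap leaves a margin proportional to $n$, its \emph{total} loss against the optimum is bounded uniformly in $n$; on time average, this bound holds from every initial state. There are corresponding results for convex Lipschitz holding costs and, for lines with negative mean and finite third moment, for the average cost criterion. The latter prove Whittle's conjecture for this model, with no global attractor assumption.

\medskip
\noindent\textbf{Key words:} dividends; capital injection; dual model; refracted-reflected L\'evy processes; restless bandits; Whittle index.
\end{abstract}

\maketitle

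\section{Introduction}

In the dual model, a business has running expenses and occasional gains, and its surplus is a L\'evy process without negative jumps. P\'erez and Yamazaki \cite{PY} solved the dividend problem for such a business when dividends are paid at a rate of at most $\delta$ and capital is injected at a unit cost $\beta>1$. It is optimal to reflect the surplus at zero and to refract it at the root of $Z(b)=\beta$, where $Z$ is written in terms of the scale function. Refraction-reflection strategies have since been shown to be optimal for spectrally negative processes by P\'erez et al.\ \cite{PYY}, and for two-sided jumps by Noba \cite{Noba} whenever the refracted process is well defined.

Much less is known for several lines of business. Two-line problems are treated by Albrecher et al.\ \cite{AAM} and Strietzel and Heinrich \cite{SH} for compound Poisson reserves, and by Boonen et al.\ \cite{BDZ} for diffusions. In this paper the number $n$ of lines is arbitrary. Line $i$ follows the model of \cite{PY}, with its own L\'evy process and its own $\delta_i$ and $\beta_i$, and the group may pay at a total rate of at most $\Delta$. The common cap couples the lines, so the dynamic programming equation is a nonlinear integro-differential equation in $n$ variables.

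A line keeps moving while it pays nothing. The problem is therefore a \emph{restless bandit} in the sense of Whittle \cite{Whittle}, and the index theorem for L\'evy bandits with frozen arms \cite{KM} does not apply. Whittle proposed to rank the arms by the charge for activity at which each would be indifferent between acting and waiting. Here that charge can be read off from \cite{PY}. If dividends are taxed at rate $\mu$, the optimal level $b_i(\mu)$ solves $Z_i(b)=\beta_i/(1-\mu)$, so the index of line $i$ is
\begin{equation}\label{index_intro}
I_i(x)=1-\frac{\beta_i}{Z_i(x)}.
\end{equation}
The \emph{index strategy} $\pi^I$ gives the available capacity to the lines with the highest positive indices.

Whittle conjectured that index strategies are asymptotically optimal, for the average criterion, as the number of arms and the capacity grow in proportion. Weber and Weiss \cite{WW} showed that this is false in general. They proved it for finite-state arms whose mean-field dynamics has a globally attracting fixed point, an assumption that is usually hard to verify. It is also made in the general theorem of Verloop \cite{Verloop} and in the exponential rate of Gast et al.\ \cite{GGY}. Hong et al.\ \cite{HXCW} and Zhang et al.\ \cite{ZHW} avoid it by using other policies, and obtain a total loss of order $\sqrt n$ for finite-state arms. For a fixed number of arms, Guha et al.\ \cite{GMS} obtain a factor $1/2$, with a modified index, for a different class of bandits.

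We prove two kinds of results for the index strategy itself.
\begin{enumerate}
\item \emph{A two-sided bound.} Let $v_i$ be the value of line $i$ on its own, $v$ the optimal value of the group, and $q>0$ the discount rate. Let $D^\mu$ be the total dividend rate, at an independent exponential time of rate $q$, when each line is refracted at $b_i(\mu)$ and the common cap is ignored. Assume that the lines have finite means and non-monotone paths. Then, for every $n$ and every initial state $x$, and whether or not the lines are independent,
\begin{equation}\label{sandwich_intro}
\frac1q\int_0^1(\E D^\mu-\Delta)^+\ud\mu
\le\sum_iv_i(x_i)-v(x)
\le\sum_iv_i(x_i)-v_{\pi^I}(x)
\le\frac1q\int_0^1\E(D^\mu-\Delta)^+\ud\mu .
\end{equation}
Both ends involve only non-interacting refracted-reflected processes (Theorem \ref{thm_main}).

\item \emph{Guarantees that do not deteriorate with $n$.} Let the lines be independent, with means $m_i<\delta_i$ and $\sum_im_i^+<\Delta$, and let them start in equilibrium. If $\max_i\delta_i\le\Delta$, then $\pi^I$ earns at least $1-1/e$ of the optimal gain over paying no dividends. If there are finitely many types and $\Delta\ge\sum_im_i^++\eta n$ for a fixed $\eta>0$, then the mean of $v-v_{\pi^I}$ is bounded uniformly in $n$ (Theorem \ref{thm_steady}). From an arbitrary initial state, such a bound holds on time average along the controlled path (Theorem \ref{thm_attract}).
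\end{enumerate}
We work with convex Lipschitz holding costs, of which the dividend problem is the linear case. We also treat the average cost criterion for lines with negative mean and finite third moment. There no condition on the initial state is needed, and we obtain Whittle's conjecture with a loss of order $1/n$ per line. We do not claim that $\pi^I$ is exactly optimal, or that it is nearly optimal for the discounted criterion when the group starts far from equilibrium.

The proof begins by decomposing the cost of a strategy over all refraction levels. This is a continuous version of the partial conservation laws of Ni\~no-Mora \cite{NM01,NM20}; see \cite{GNM} for the use of conservation laws to bound suboptimality. The decomposition gives the first inequality in \eqref{sandwich_intro}, which is Whittle's Lagrangian bound. The new step is Proposition \ref{prop_key}, which gives the last inequality. It applies the conservation law to the pathwise maximum of the controlled surplus and a refracted-reflected process driven by the same noise. Unconstrained copies of the arms also appear in \cite{HXCW}, where they define the policy. Here they serve only in the analysis, and no mean-field limit is taken.

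Section \ref{sec_prelim} recalls scale functions and refracted-reflected processes. Section \ref{sec_one} studies one line under an arbitrary strategy. Section \ref{sec_group} proves the two-sided bound, and Section \ref{sec_indep} treats independent lines. The index strategy is constructed in the appendix.

\section{Preliminaries}\label{sec_prelim}

This section and the next concern a single line, so we omit its label.

\subsection{Spectrally positive L\'evy processes and scale functions}
Let $Y$ be a L\'evy process with respect to a filtration satisfying the usual conditions, with $Y_0=0$. We assume throughout that $Y$ has no negative jumps, that its paths are not monotone, and that $m:=\E Y_1$ is finite. Write $\psi(\theta):=\log\E e^{-\theta Y_1}$. The generator of $Y$ is
\[
\LL g(x)=mg'(x)+\frac{\sigma^2}2g''(x)+\int_{(0,\infty)}\big(g(x+z)-g(x)-zg'(x)\big)\Pi(\ud z).
\]
Fix $\delta>0$ and put $X_t:=Y_t-\delta t$. A bar denotes the running supremum. We consider either $q>0$, or $q=0$ together with $m<\delta$. Let $\Phi$ be the largest root of $\psi(\theta)+\delta\theta=q$. For $q>0$ put $\rho:=q/\Phi$. For $q=0$ we have $\Phi=0$, and we put $\rho:=\delta-m$, which is the limit of $q/\Phi$ as $q\downarrow0$.

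The scale function $\W=\W^{(q)}$ vanishes on $(-\infty,0)$, is continuous and increasing on $[0,\infty)$, and satisfies
\begin{equation}\label{scale}
\int_0^\infty e^{-\theta x}\W(x)\ud x=\frac1{\psi(\theta)-q}\qquad\text{for large }\theta.
\end{equation}
We recall from \cite[Chapter 8]{K} that $\W^{(0)}$ is absolutely continuous on $(0,\infty)$, with a positive and nonincreasing logarithmic derivative. Its limit at infinity is $1/|m|$ if $m<0$, and is infinite otherwise. For $x\in\R$ define
\[
Z(x):=e^{\Phi x}\Big(1+\delta\Phi\int_0^xe^{-\Phi y}\W(y)\ud y\Big),\qquad M(x):=Z(x)+\delta\W(x).
\]
Then $Z'=\Phi M$ away from zero. If $q=0$, then $Z\equiv1$.

Let $b>0$ and $x\ge0$, and let $\tau^+$ and $\tau^-$ be the first times at which $x+Y$ is above $b$ and below $0$. The two-sided exit identity (see \cite{AIZ}) states that
\begin{equation}\label{exit}
\E\Big[e^{-q\tau^+-\Phi(x+Y_{\tau^+}-b)};\,\tau^+<\tau^-\Big]=Z(b-x)-Z(b)\frac{\W(b-x)}{\W(b)}.
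\end{equation}
We only use the consequence that the right-hand side lies in $[0,1]$.

\subsection{Controlled and refracted-reflected processes}\label{sec_controlled}
A \emph{rate} is a progressively measurable process $\ell$ with values in $[0,\delta]$. The corresponding surplus started at $x\ge0$ is
\[
V_t=x+Y_t-\int_0^t\ell_s\ud s+R_t,
\]
where $R$ is the smallest nonnegative, nondecreasing process that keeps $V\ge0$. It is continuous, and $\ud R$ is carried by $\{V=0\}$. If $g\in C^2[0,\infty)$ has bounded first and second derivatives, It\^o's formula gives
\begin{equation}\label{dynkin}
\E\big[e^{-qT}g(V_T)\big]-g(x)=\E\int_0^Te^{-qt}\big((\LL-q)g-\ell_tg'\big)(V_t)\ud t+g'(0)\,\E\int_0^Te^{-qt}\ud R_t .
\end{equation}
For a process $\xi$ we write
\[
\av{\xi}:=q\,\E\int_0^\infty e^{-qt}\xi_t\ud t\quad\text{if }q>0,\qquad\quad
\av{\xi}:=\frac1T\,\E\int_0^T\xi_t\ud t\quad\text{if }q=0.
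\]
In the second case the finite horizon $T$ is suppressed from the notation.

\begin{lemma}\label{lem_lattice}
Let $V$ and $V'$ correspond to rates $\ell,\ell'$ and initial values $x,x'$.
\begin{itemize}
\item[(i)] $(V_t-V'_t)^+\le(x-x')^++\int_0^t1_{\{V_s>V_s'\}}(\ell'_s-\ell_s)\ud s$.
\item[(ii)] If $x=x'$, then $V\vee V'$ is the surplus for the rate $\ell1_{\{V>V'\}}+\ell'1_{\{V\le V'\}}$, and $V\wedge V'$ is the surplus for the rate $\ell1_{\{V<V'\}}+\ell'1_{\{V\ge V'\}}$.
\end{itemize}
\end{lemma}
\begin{proof}
The difference $V-V'$ is continuous and of finite variation, so $\ud(V-V')^+=1_{\{V>V'\}}\ud(V-V')$. Since $\ud R$ vanishes on $\{V>V'\}$, we get (i). The same formula shows that $V\vee V'=V'+(V-V')^+$ has the stated rate and the injection $1_{\{V>V'\}}\ud R+1_{\{V\le V'\}}\ud R'$. This measure is carried by the zeros of $V\vee V'$, so it is the minimal injection by Skorokhod's lemma. The argument for $V\wedge V'=V'-(V'-V)^+$ is the same.
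\end{proof}

For $b>0$, let $V^b$ be the refracted-reflected process constructed in \cite[Section 3]{PY}. It is the surplus for the rate
\[
\ell^b_t=\delta1_{\{V^b_t>b\}}.
\]
We also set $\ell^\infty:=0$. Lemma \ref{lem_lattice}(i) has the following consequences.
\begin{itemize}
\item[(C1)] $V^b_t$ is nondecreasing in $x$ and in $b$.
\item[(C2)] The rates $\ell^b$ started from $x$ and from $0$ differ by at most $x$ in $L^1(0,\infty)$.
\item[(C3)] For any rate, $V_t$ is stochastically smaller than $x+\overline Y_t$.
\end{itemize}
For (C3), take $\ell'=0$ and $x'=0$, and recall that $V'_t$ then has the law of $\overline Y_t$.

Suppose that $m<\delta$ and $x=0$. By (C1) and the Markov property, $V^b_t$ is stochastically increasing in $t$. If $U$ is $X$ reflected at zero, then $V^b-U$ cannot increase while it exceeds $b$. Hence $V_t^b$ is stochastically smaller than $b+\overline X_t$, and it converges in law to a probability measure $\nu^b$. This measure is invariant, because $V^b_t$ is continuous in $x$, and it is stochastically increasing in $b$.

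\section{A single line under an arbitrary strategy}\label{sec_one}

We fix a rate $\ell$ with surplus $V$. All processes start from the same $x$ and are driven by the same $Y$.

\subsection{Dividends}
For $b>0$ and $y\ge0$, put $\kappa_b:=\delta\W(b)/M(b)$ and
\[
\omega_b(y):=1-\kappa_bM(b-y)+\delta\W(b-y)=1-\kappa_b\Big(Z(b-y)-Z(b)\frac{\W(b-y)}{\W(b)}\Big).
\]
By \eqref{exit},
\begin{equation}\label{omega}
0<1-\kappa_b\le\omega_b\le1,\qquad\omega_b(0)=1,\qquad\omega_b(y)=1-\kappa_be^{-\Phi(y-b)}\quad\text{for }y>b.
\end{equation}

\begin{proposition}\label{prop_cons}
Let $b>0$ and $\gamma_b:=\delta-\rho\kappa_b$. There is a nondecreasing $1$-Lipschitz function $F_b$ such that, for every rate and every $T<\infty$,
\begin{equation}\label{cons}
\E\big[e^{-qT}F_b(V_T)\big]-F_b(x)=\E\int_0^Te^{-qt}\Big(\gamma_b-\ell_t+\omega_b(V_t)\big(\ell_t-\delta1_{\{V_t>b\}}\big)\Big)\ud t .
\end{equation}
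\end{proposition}
\begin{proof}
Write $\mathcal Wf(y):=\int_0^\infty\W(u)f(y+u)\ud u$. If $f\in C_c^\infty(\R)$, then $\mathcal Wf$ is smooth, vanishes for large $y$, and satisfies
\[
(\mathcal Wf)'(y)=-\int_{[0,\infty)}f(y+u)\W(\ud u),\qquad(\LL-q)\mathcal Wf=f.
\]
Here $\W(\ud u)$ includes the atom $\W(0)$ at zero. To check the second identity, multiply both sides by $e^{\theta y}$ for large $\theta$, integrate over $\R$, and use \eqref{scale}. Next, the function $\chi(y):=\int_b^ye^{\Phi(b-u)}\ud u$ satisfies $(\LL-q)\chi(y)=\delta e^{\Phi(b-y)}-\rho$.

Now let $f(y):=\delta(1-\kappa_be^{\Phi(b-y)})1_{\{y\le b\}}$ and $F_b:=\kappa_b\chi+\mathcal Wf$. Choose uniformly bounded $f_j\in C_c^\infty(\R)$ that equal $f$ on $[0,b]$ and vanish on $[b+1/j,\infty)$, and put $g_j:=\kappa_b\chi+\mathcal Wf_j$. Then $g_j\to F_b$ uniformly on $[0,\infty)$. Integration by parts gives
\[
\delta\int_{[0,z]}e^{\Phi(z-u)}\W(\ud u)=M(z)-e^{\Phi z},\qquad z\ge0.
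\]
Hence, boundedly and for every $y\ge0$,
\begin{align*}
g_j'(y)&\longrightarrow\kappa_bM(b-y)-\delta\W(b-y)=1-\omega_b(y),\\
(\LL-q)g_j(y)&\longrightarrow\kappa_b\big(\delta e^{\Phi(b-y)}-\rho\big)+f(y)=\gamma_b-\delta\omega_b(y)1_{\{y>b\}}.
\end{align*}
In particular $g_j'(0)\to0$, and $F_b$ is a primitive of $1-\omega_b\in[0,1]$. Apply \eqref{dynkin} to $g_j$ and let $j\to\infty$.
\end{proof}

The weighted underpayment above $b$ and the weighted overpayment below $b$ are
\[
A_b:=\av{\omega_b(V)(\delta-\ell)1_{\{V>b\}}},\qquad B_b:=\av{\omega_b(V)\,\ell\,1_{\{V\le b\}}}.
\]
We set $A_\infty:=0$. Both quantities are nonnegative, and both vanish for the rate $\ell^b$. Thus \eqref{cons} gives
\begin{equation}\label{cons2}
\av{\ell}+A_b-B_b=
\begin{cases}
\gamma_b+qF_b(x)=\av{\ell^b},&q>0,\\[2pt]
\gamma_b-\big(\E F_b(V_T)-F_b(x)\big)/T,&q=0.
\end{cases}
\end{equation}

\begin{corollary}\label{cor_p}
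If $m<\delta$, then
\begin{equation}\label{p}
p(b):=\nu^b((b,\infty))=\frac{1+m\W^{(0)}(b)}{1+\delta\W^{(0)}(b)}.
\end{equation}
This function is continuous and decreases to $m^+/\delta$ as $b\to\infty$. Its derivative is bounded away from zero on compact subsets of $(0,\infty)$.
\end{corollary}
\begin{proof}
Apply \eqref{cons2} with $q=0$, $x=0$ and $\ell=\ell^b$. Since $\E V_T^b\le b+\E\overline X_T=o(T)$ and $\p(V_t^b>b)\uparrow p(b)$, we obtain $\delta p(b)=\gamma_b$, which is \eqref{p}. The rest follows from the properties of $\W^{(0)}$ recalled above.
\end{proof}

\subsection{Comparison with the refracted-reflected process}
The conservation law \eqref{cons2} determines only the difference $A_b-B_b$. The next result bounds each term separately.

\begin{proposition}\label{prop_key}
For every rate and every $b>0$,
\[
A_b\le\av{(\ell^b-\ell)1_{\{V>b\}}}\qquad\text{and}\qquad B_b\le\av{(\ell-\ell^b)1_{\{V\le b\}}}.
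\]
\end{proposition}
\begin{proof}
Put
\[
\Theta:=\ell^b-\ell+\omega_b(V)\big(\ell-\delta1_{\{V>b\}}\big)=\ell^b-\Big[\big(1-\omega_b(V)\big)\ell+\omega_b(V)\,\delta1_{\{V>b\}}\Big].
\]
The two claims are $\av{\Theta1_{\{V>b\}}}\ge0$ and $\av{\Theta1_{\{V\le b\}}}\le0$.

By Lemma \ref{lem_lattice}(ii), we may apply \eqref{cons} to $V\vee V^b$. Subtracting the same identity for $V^b$ gives
\[
\E\int_0^Te^{-qt}\Theta_t1_{\{V_t>V_t^b\}}\ud t=e^{-qT}\E\big[F_b(V_T\vee V_T^b)-F_b(V^b_T)\big]\ge0 .
\]
With $V\wedge V^b$ in place of $V\vee V^b$, the sign is reversed. Letting $T\to\infty$ if $q>0$, we obtain
\begin{equation}\label{theta}
\av{\Theta1_{\{V>V^b\}}}\ge0,\qquad\av{\Theta1_{\{V<V^b\}}}\le0.
\end{equation}
By \eqref{omega}, the square bracket in the definition of $\Theta$ lies in $[0,\delta]$. Therefore $\Theta\ge0$ on $\{V^b>b\}$ and $\Theta\le0$ on $\{V^b\le b\}$. It follows that
\begin{align*}
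\Theta\big(1_{\{V>b\}}-1_{\{V>V^b\}}\big)&=\Theta1_{\{b<V\le V^b\}}-\Theta1_{\{V^b<V\le b\}}\ge0,\\
\Theta\big(1_{\{V\le b\}}-1_{\{V<V^b\}}\big)&=\Theta1_{\{V^b\le V\le b\}}-\Theta1_{\{b<V<V^b\}}\le0 .
\end{align*}
Together with \eqref{theta}, this proves both claims.
\end{proof}

\subsection{Costs and the index}
We now charge a running cost $h(V_t)+c\,\ell_t$.

\begin{assumption}\label{ass}
The function $h:[0,\infty)\to\R$ is convex, strictly increasing and Lipschitz, and $c>0$. If $q>0$, then $h'(\infty)>qc$. If $q=0$, then $m<0$ and $\E|Y_1|^3<\infty$.
\end{assumption}

When $q=0$, this assumption gives $\E\overline Y_\infty^{\,2}<\infty$ by the Pollaczek--Khinchine formula. By (C3), $\E V_T^2$ is then bounded uniformly in $T$ and in the rate.

Let $\mathbf e_q$ be an independent exponential time of rate $q$, with $\mathbf e_0=\infty$. Put $H(y):=\E h(y+\overline X_{\mathbf e_q})$, and define the \emph{index}
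\begin{equation}\label{index}
I(y):=\frac1{\rho Z(y)}\int_0^yM(u)H'(u)\ud u-c,\qquad y\ge0 .
\end{equation}
It is locally Lipschitz, and $I(0)=-c$. Since $H'$ is nondecreasing and $\Phi M=Z'$, we have $\rho\Phi(I+c)\le H'(1-1/Z)$. Hence, almost everywhere,
\begin{equation}\label{Iprime}
I'=\frac MZ\Big(\frac{H'}\rho-\Phi(I+c)\Big)\ge\frac{MH'}{\rho Z^2}>0 .
\end{equation}
If $q>0$, then $I(\infty)=h'(\infty)/q-c\in(0,\infty)$. If $q=0$, then $I(\infty)=\infty$, and $I$ is Lipschitz because $\W^{(0)}$ is bounded. For $\mu\ge0$, let
\[
b(\mu):=I^{-1}(\mu)>0\quad\text{if }\mu<I(\infty),\qquad b(\mu):=\infty\quad\text{otherwise}.
\]

\begin{proposition}\label{prop_cost}
Under Assumption \ref{ass}, there is a number $C^0$, independent of the rate, such that
\begin{equation}\label{cost}
\av{h(V)+c\,\ell}=C^0+\int_0^\infty A_{b(\mu)}\ud\mu+\int_0^{b(0)}B_b\,\ud I(b)
\end{equation}
if $q>0$. If $q=0$, the same identity holds up to an error $O(1/T)$, with $C^0$ independent of $T$.
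\end{proposition}
\begin{proof}
Let $G$ solve $G'+\Phi G=(H-H(0))/\rho$ with $G(0)=0$, so that $G'(0)=0$. We first show that
\begin{equation}\label{G}
\E\big[e^{-qT}G(V_T)\big]-G(x)=\E\int_0^Te^{-qt}\Big(H(0)-h(V_t)+(\delta-\ell_t)G'(V_t)\Big)\ud t .
\end{equation}
Suppose that $q>0$ and that $h$ is a smooth function on $\R$ with bounded first and second derivatives. The resolvent $G_1(y):=q^{-1}\E h(y+X_{\mathbf e_q})$ satisfies $(\LL-q)G_1-\delta G_1'=-h$. By the Wiener--Hopf factorization, $X_{\mathbf e_q}$ is distributed as $\overline X_{\mathbf e_q}$ minus an independent exponential variable of rate $\Phi$. Hence $G_1'+\Phi G_1=H/\rho$, and $G-G_1+H(0)/q$ is a multiple of $e^{-\Phi y}$. Consequently $(\LL-q)G-\delta G'=H(0)-h$, and \eqref{G} follows from \eqref{dynkin}.

The identity extends to Lipschitz $h$ by uniform approximation. For $q=0$ we let $q\downarrow0$ with $T$ fixed. Dominated convergence applies, because $|G'(y)|$ is at most a constant times $y$, uniformly for small $q$.

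Next we claim that
\begin{equation}\label{layer}
G'(y)=\int_0^y\omega_b(y)\,\ud I(b).
\end{equation}
Call the right-hand side $J(y)$. By \eqref{omega}, \eqref{Iprime} and the identity $1-\kappa_y=Z(y)/M(y)$,
\[
J'+\Phi J=\frac ZM\,I'+\Phi(I+c)=\frac{H'}\rho\qquad\text{a.e.}
\]
The function $G'$ solves the same equation, and both vanish at zero. This proves \eqref{layer}.

By \eqref{layer} and Tonelli's theorem, $\av{(\delta-\ell)G'(V)}=\int_0^\infty A_b\,\ud I(b)$. Since $c=\int_0^{b(0)}\ud I$, identity \eqref{G} yields
\[
\av{h(V)+c\,\ell}=H(0)+qG(x)+\int_{b(0)}^\infty A_b\,\ud I(b)+\int_0^{b(0)}\big(A_b+\av{\ell}\big)\ud I(b),
\]
with an error $O(1/T)$ if $q=0$. Substitute $\mu=I(b)$ in the first integral, and use \eqref{cons2} in the second.
\end{proof}

\begin{remark}\label{rem_whittle}
Both integrals in \eqref{cost} vanish for the rate $\ell^{b(0)}$. This rate is therefore optimal, and $C^0$ is the minimal cost of the line. Replacing $c$ by $c+\mu$ shows that $\ell^{b(\mu)}$ is optimal under an extra charge $\mu\in[0,I(\infty))$ per unit paid. Thus $I$ is the Whittle index.
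\end{remark}

\section{On the dividend problem with a common cap}\label{sec_group}

Let $(Y^1,\dots,Y^n)$ be an $n$-dimensional L\'evy process whose components are as in Section \ref{sec_prelim}. They need not be independent. The parameter $q$ is common to all lines, and every other object above now carries a label $i$. Given $\Delta\ge0$, a \emph{strategy} $\pi=(\ell^1,\dots,\ell^n)$ is a progressively measurable process with values in
\[
\mathcal K:=\Big\{l\in\R^n:\ 0\le l_i\le\delta_i\ \text{for all }i,\quad\sum_il_i\le\Delta\Big\}.
\]
For $q>0$ and $\beta_i>1$, the dividend problem is to find $v(x):=\sup_\pi v_\pi(x)$, where
\[
v_\pi(x):=\sum_i\E\int_{[0,\infty)}e^{-qt}\big(\ell^i_t\ud t-\beta_i\ud R^i_t\big),\qquad x\in[0,\infty)^n .
\]
Integration by parts gives
\begin{equation}\label{reduction}
v_\pi(x)=\sum_i\beta_i\Big(x_i+\frac{m_i}q\Big)-\frac1q\sum_i\av{q\beta_iV^i+(\beta_i-1)\ell^i}.
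\end{equation}
This formula also holds for non-minimal injections, and shows that they never help.

More generally, let $(h_i,c_i)$ satisfy Assumption \ref{ass} for each $i$, and define
\[
C(\pi):=\sum_i\av{h_i(V^i)+c_i\ell^i},\qquad C^*:=\inf_\pi C(\pi),\qquad C^0:=\sum_iC_i^0.
\]
For $q=0$, $C(\pi)$ denotes the upper limit of this sum as $T\to\infty$. By Remark \ref{rem_whittle}, $C^0$ is the minimal cost without the common cap.

By \eqref{reduction}, the dividend problem is the case $h_i(y)=q\beta_iy$, $c_i=\beta_i-1$. Then \eqref{index} reduces to \eqref{index_intro}, $I_i(\infty)=1$, and $b_i(0)$ is the optimal level of \cite[Theorem 4.1]{PY}.

\subsection{Candidate strategy}
We look for a strategy such that, almost surely,
\begin{equation}\label{greedy}
\sum_i\ell^i_t\,I_i(V_t^i)=\max_{l\in\mathcal K}\sum_il_i\,I_i(V^i_t)\qquad\text{for a.e. }t.
\end{equation}
In words, lines with a negative index pay nothing, and lines with a positive index receive capacity in decreasing order of index. The dynamics determine how ties are shared.

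\begin{lemma}\label{lem_exist}
For each initial state, exactly one strategy satisfies \eqref{greedy}, up to null sets. We denote it by $\pi^I$. Its surplus $(V^1,\dots,V^n)$ is a time-homogeneous Markov process.
\end{lemma}
\begin{proof}
The construction is given in Appendix \ref{app}.
\end{proof}

For $\mu\ge0$, let $\ell^{i,\mu}$ be the rate of line $i$ when it is refracted at $b_i(\mu)$, and put
\[
D_t^\mu:=\sum_i\ell_t^{i,\mu}.
\]
From the initial state $0$, $D_t^\mu$ is stochastically increasing in $t$, by (C1) and the Markov property. Let $D^\mu_\infty$ have the limit law. By (C2), for every initial state and every Lipschitz function $\phi$,
\begin{equation}\label{cesaro}
\frac1T\int_0^T\E\phi(D^\mu_t)\ud t\longrightarrow\E\phi(D_\infty^\mu)\qquad\text{as }T\to\infty.
\end{equation}
We write $D^\mu:=D^\mu_{\mathbf e_q}$, which means $D^\mu_\infty$ when $q=0$.

\subsection{Verification}

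\begin{theorem}\label{thm_main}
Let $q\ge0$, and let every line satisfy Assumption \ref{ass}. For every $\Delta\ge0$ and every initial state,
\begin{equation}\label{sandwich}
\int_0^\infty(\E D^\mu-\Delta)^+\ud\mu\ \le\ C^*-C^0\ \le\ C(\pi^I)-C^0\ \le\ \int_0^\infty\E(D^\mu-\Delta)^+\ud\mu\ <\ \infty .
\end{equation}
In particular, \eqref{sandwich_intro} holds for the dividend problem.
\end{theorem}
\begin{proof}
For a given strategy, write $A(\mu):=\sum_iA^i_{b_i(\mu)}$.

(i) Suppose that $q>0$. For any strategy, \eqref{cons2} gives $A^i_{b_i(\mu)}\ge\av{\ell^{i,\mu}-\ell^i}$, and this is trivially true when $b_i(\mu)=\infty$. Summing over $i$, and using $A(\mu)\ge0$, we get $A(\mu)\ge(\E D^\mu-\Delta)^+$. The first inequality now follows from \eqref{cost}. The second is the definition of $C^*$.

Now take $\pi^I$. Line $i$ pays nothing below $b_i(0)$, so the last integral in \eqref{cost} vanishes, and
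\begin{equation}\label{costI}
C(\pi^I)-C^0=\int_0^\infty A(\mu)\ud\mu .
\end{equation}
Fix $\mu\ge0$, and let
\[
S_t:=\{i:V^i_t>b_i(\mu)\}=\{i:I_i(V^i_t)>\mu\}.
\]
The lines in $S_t$ have positive indices and have priority over all other lines. Hence, by \eqref{greedy},
\begin{equation}\label{full}
\sum_{i\in S_t}\ell_t^i=\Delta\wedge\sum_{i\in S_t}\delta_i .
\end{equation}
The sum $\sum_{i\in S_t}\ell^{i,\mu}_t$ is at most $D_t^\mu$, and also at most $\sum_{i\in S_t}\delta_i$. Whichever term attains the minimum in \eqref{full}, we therefore have
\begin{equation}\label{pathwise}
\sum_{i\in S_t}\big(\ell_t^{i,\mu}-\ell^i_t\big)\le(D_t^\mu-\Delta)^+ .
\end{equation}
Proposition \ref{prop_key}, applied to each line, now gives
\begin{equation}\label{Abound}
A(\mu)\le\av{(D_\cdot^\mu-\Delta)^+}.
\end{equation}
The right-hand side equals $\E(D^\mu-\Delta)^+$, so \eqref{costI} gives the third inequality. The integral is finite because $D^\mu=0$ for $\mu\ge\max_iI_i(\infty)$.

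(ii) Suppose that $q=0$. By \eqref{cons2} and Corollary \ref{cor_p}, every strategy satisfies
\[
\liminf_{T\to\infty}A(\mu)\ge(\E D^\mu-\Delta)^+,
\]
and Fatou's lemma in \eqref{cost} gives the first inequality. For $\pi^I$, inequality \eqref{Abound} holds for every $T$. Hence $\limsup_{T\to\infty}A(\mu)\le\E(D^\mu-\Delta)^+$ by \eqref{cesaro}. By (C3), both $A(\mu)$ and $\E D^\mu$ are bounded by
\[
\sum_i\delta_i\,\p\big(I_i(x_i+\overline Y^{\,i}_\infty)>\mu\big).
\]
This is integrable in $\mu$, because each $I_i$ is Lipschitz. The reverse Fatou lemma completes the proof.
\end{proof}

Let $\pi^\varnothing$ be the strategy that never pays. The optimal gain from paying, and the gain of the index strategy, are
\[
\Gamma^*:=C(\pi^\varnothing)-C^*,\qquad\Gamma^I:=C(\pi^\varnothing)-C(\pi^I).
\]
In the dividend problem these are $q(v-v_{\pi^\varnothing})$ and $q(v_{\pi^I}-v_{\pi^\varnothing})$. Theorem \ref{thm_main} with $\Delta=0$ gives $C(\pi^\varnothing)-C^0=\int_0^\infty\E D^\mu\ud\mu$. Subtracting \eqref{sandwich} from this identity gives the following form of the theorem.

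\begin{corollary}\label{cor_gain}
Under the assumptions of Theorem \ref{thm_main},
\[
\int_0^\infty\E\big[D^\mu\wedge\Delta\big]\ud\mu\ \le\ \Gamma^I\ \le\ \Gamma^*\ \le\ \int_0^\infty(\E D^\mu)\wedge\Delta\,\ud\mu .
\]
\end{corollary}

\section{Independent lines}\label{sec_indep}

Throughout this section, $Y^1,\dots,Y^n$ are independent, every line satisfies Assumption \ref{ass}, and $m_i<\delta_i$ for all $i$. The mean stationary demand for capacity at the charge $\mu$ is
\[
d(\mu):=\E D^\mu_\infty=\sum_i\delta_i\,p_i(b_i(\mu)),
\]
where $p_i$ is given by \eqref{p}, and a term with $b_i(\mu)=\infty$ is zero. The function $d$ is nonincreasing, and it is continuous on $[0,\min_iI_i(\infty))$. We assume that
\begin{equation}\label{slack}
d(\bar\mu)\le\Delta\qquad\text{for some }0\le\bar\mu<\min_iI_i(\infty).
\end{equation}
The \emph{equilibrium charge} is $\lambda:=\min\{\mu\ge0:d(\mu)\le\Delta\}$. If $\lambda>0$, then $d(\lambda)=\Delta$.

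The \emph{type} of line $i$ consists of the law of $Y^i$ and the data $(\delta_i,h_i,c_i)$.

\begin{remark}\label{rem_slack}
In the dividend problem, and whenever $q=0$, all the $I_i(\infty)$ are equal. By Corollary \ref{cor_p}, condition \eqref{slack} then holds as soon as $\Delta>\sum_im_i^+$. If the types belong to a finite set and $\Delta\ge\sum_im_i^++\eta n$ with $\eta>0$, then $\bar\mu$ can be chosen to depend only on $q$, $\eta$ and that set.
\end{remark}

\subsection{The steady regime}
We say that the group is in the \emph{steady regime} in either of two cases:
\begin{itemize}
\item[(a)] $q=0$, and the initial state is arbitrary;
\item[(b)] $q>0$, and the group starts in equilibrium. This means that the initial values are independent of each other and of the driving processes, with laws $\nu_i^{b_i(\lambda)}$.
\end{itemize}
In case (b) the controller observes the initial state, and $\Gamma^I$ and $\Gamma^*$ denote the averages over it.

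\begin{theorem}\label{thm_steady}
Let the independent lines satisfy the assumptions of this section, and let the group be in the steady regime.
\begin{itemize}
\item[(i)] If $\max_i\delta_i\le\Delta/k$ for an integer $k\ge1$, then
\[
\Gamma^I\ge\Big(1-\frac{k^ke^{-k}}{k!}\Big)\Gamma^*\ge\Big(1-\frac1e\Big)\Gamma^* .
\]
\item[(ii)] If the types belong to a finite set $\mathcal T$, then $\Gamma^*-\Gamma^I\le K$. The constant $K$ depends only on $q$, $\mathcal T$ and $\bar\mu$, and not on $n$, $\Delta$ or the proportions of the types.
\item[(iii)] In the dividend problem, with arbitrary types, the mean of $v-v_{\pi^I}$ is at most $\big(\sum_i\delta_i^2\big)^{1/2}/(4q)$.
\end{itemize}
\end{theorem}

For $q=0$ and $\Delta\ge\eta n$, part (ii) and Remark \ref{rem_slack} show that the average cost per line under $\pi^I$ is within $K/n$ of the optimum. This is Whittle's conjecture for the present model.

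We call a sum of independent random variables, the $i$th of which takes values in $\{0,\delta_i\}$, a \emph{Bernoulli sum}.

\begin{lemma}\label{lem_conc}
Suppose that the types belong to a finite set $\mathcal T$. Let $(N^\mu)_{\mu\ge0}$ be a measurable family of Bernoulli sums such that
\begin{equation}\label{sides}
\E N^\mu\le d(\mu)\quad\text{for }\mu>\lambda,\qquad\E N^\mu\ge d(\mu)\quad\text{for }\mu<\lambda .
\end{equation}
Then, for a constant $K$ depending only on $q$, $\mathcal T$ and $\bar\mu$,
\[
\int_\lambda^\infty\E(N^\mu-\Delta)^+\ud\mu+\int_0^\lambda\E(\Delta-N^\mu)^+\ud\mu\le K .
\]
\end{lemma}
\begin{proof}
We may discard from $\mathcal T$ the types with $I(\infty)\le\bar\mu$. Choose $\varepsilon>0$ such that $\bar\mu+\varepsilon<I(\infty)$ for all remaining types, and let $\bar\delta$ be their largest $\delta$. Each index is locally Lipschitz. By Corollary \ref{cor_p}, there is therefore $\alpha>0$, depending only on $q$, $\mathcal T$ and $\bar\mu$, such that
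\[
d(\mu)-d(\mu')\ge\alpha n(\mu'-\mu),\qquad0\le\mu\le\mu'\le\bar\mu+\varepsilon .
\]
Thus $\Delta-\E N^\mu\ge\alpha n(\mu-\lambda)$ on $(\lambda,\lambda+\varepsilon]$, and $\E N^\mu-\Delta\ge\alpha n(\lambda-\mu)$ on $[0,\lambda)$. By Hoeffding's inequality, each of these two ranges contributes at most
\[
\int_0^\infty\int_{\alpha nu}^\infty\exp\Big(-\frac{2s^2}{n\bar\delta^2}\Big)\ud s\,\ud u=\frac{\bar\delta^2}{4\alpha}.
\]
For $\mu>\lambda+\varepsilon$ we have $\Delta-\E N^\mu\ge\alpha n\varepsilon$. The inequality $(z-a)^+\le z^2/(4a)$, valid for $a>0$, gives
\[
\E(N^\mu-\Delta)^+\le\frac{\operatorname{Var}N^\mu}{4\alpha n\varepsilon}\le\frac{\bar\delta\,d(\mu)}{4\alpha n\varepsilon}.
\]
Finally, $\int_0^\infty\delta\,p(b(\mu))\ud\mu$ is finite for each type, as in the proof of Theorem \ref{thm_main}. Hence $\int_0^\infty d(\mu)\ud\mu$ is at most a constant times $n$.
\end{proof}

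\begin{proof}[Proof of Theorem \ref{thm_steady}]
Let $\vartheta$ be the law of $\mathbf e_q$, which is the unit mass at $\infty$ in case (a). Expectations now include the initial state. For each $t$, the variable $D_t^\mu$ is a Bernoulli sum.

For $\vartheta$-almost every $t$, the family $(D_t^\mu)_{\mu\ge0}$ satisfies \eqref{sides}. In case (a) this holds with equality. In case (b), the initial law $\nu_i^{b_i(\lambda)}$ is stochastically smaller than the invariant law $\nu_i^{b_i(\mu)}$ if $\mu>\lambda$, and larger if $\mu<\lambda$. The claim then follows from (C1), lines with $b_i(\mu)=\infty$ contributing zero to both sides.

In particular, for fixed $\mu\ne\lambda$, the mean $\E D_t^\mu$ stays on one side of $\Delta$ as $t$ varies. Average Corollary \ref{cor_gain} over the initial state, and apply Jensen's inequality to its upper bound. This gives
\begin{equation}\label{fixed_time}
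\int\!\!\int_0^\infty\E\big[D_t^\mu\wedge\Delta\big]\ud\mu\,\vartheta(\ud t)\le\Gamma^I\le\Gamma^*\le\int\!\!\int_0^\infty(\E D_t^\mu)\wedge\Delta\,\ud\mu\,\vartheta(\ud t).
\end{equation}

(i) We use the standard correlation gap estimate (cf.\ \cite{Yan}). The variable $N:=kD_t^\mu/\Delta$ is a sum of independent $[0,1]$-valued variables. It is therefore smaller in convex order than a Poisson variable $P_s$ with mean $s=\E N$. The map $s\mapsto\E[P_s\wedge k]$ is concave and increasing, and vanishes at zero. Hence
\[
\E[N\wedge k]\ge\E[P_s\wedge k]\ge\frac{s\wedge k}k\,\E[P_k\wedge k]=\Big(1-\frac{k^ke^{-k}}{k!}\Big)(s\wedge k).
\]
Insert this in \eqref{fixed_time}.

(ii) The difference of the two integrands in \eqref{fixed_time} is $\E(D_t^\mu-\Delta)^+$ for $\mu>\lambda$, and $\E(\Delta-D_t^\mu)^+$ for $\mu<\lambda$. Apply Lemma \ref{lem_conc} for each $t$.

(iii) The same difference vanishes for $\mu\ge1$. For $\mu<1$ it is at most
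\[
\E(D_t^\mu-\E D_t^\mu)^+\le\frac12\big(\operatorname{Var}D_t^\mu\big)^{1/2}\le\frac14\Big(\sum_i\delta_i^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Arbitrary initial states}
Let $q>0$, and let $g(x)\ge0$ be the gap $C(\pi^I)-C^*$ for the initial state $x$. In the dividend problem, $g=q(v-v_{\pi^I})$. The last result shows that the index strategy itself moves the group to states where, on average, this gap is bounded.

\begin{theorem}\label{thm_attract}
Let $q>0$. Let the independent lines satisfy the assumptions of this section, with types in a finite set $\mathcal T$. For every initial state, the surplus $V=(V^1,\dots,V^n)$ under $\pi^I$ satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E g(V_t)\ud t\le K',
\]
where $K'$ depends only on $q$, $\mathcal T$ and $\bar\mu$.
\end{theorem}
\begin{proof}
Let $Q^\mu(y):=\sum_i\delta_i1_{\{y_i>b_i(\mu)\}}$ be the demand at the charge $\mu$ in the state $y$. Put
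\[
r(y):=\int_\lambda^\infty\big(Q^\mu(y)-\Delta\big)^+\ud\mu+\int_0^\lambda\big(\Delta-Q^\mu(y)\big)^+\ud\mu .
\]
The function $r$ is bounded, because $Q^\mu=0$ for $\mu\ge\bar I:=\max_iI_i(\infty)$. For $\mu<\lambda$, define
\[
\widehat B(\mu):=\sum_iB^i_{b_i(\mu)}+\av{\Delta-\textstyle\sum_i\ell^i}.
\]
By \eqref{full},
\begin{equation}\label{Q}
\sum_{i\in S_t}(\delta_i-\ell_t^i)=\big(Q^\mu(V_t)-\Delta\big)^+,\qquad
\sum_{i\notin S_t}\ell^i_t+\Delta-\sum_i\ell^i_t=\big(\Delta-Q^\mu(V_t)\big)^+ .
\end{equation}

(i) We first bound $g$ in terms of $r$. For $\mu<\lambda$, \eqref{cons2} gives $A(\mu)-(\E D^\mu-\Delta)=\widehat B(\mu)$. By \eqref{costI} and the first inequality in \eqref{sandwich},
\[
g(x)\le\int_\lambda^\infty A(\mu)\ud\mu+\int_0^\lambda\widehat B(\mu)\ud\mu\le q\,\E\int_0^\infty e^{-qs}r(V_s)\ud s .
\]
The last step uses \eqref{Q} and $\omega_b\le1$. By the Markov property and the boundedness of $r$, it suffices to bound $\limsup_{T}T^{-1}\int_0^T\E r(V_t)\ud t$.

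(ii) We keep the strategy $\pi^I$ and the levels $b_i(\mu)$. From now on, however, $\av{\cdot}$, the weights $\omega_b$, $A$ and $\widehat B$ are those for discount rate zero and horizon $T$. Proposition \ref{prop_key} applies, because it requires only $m_i<\delta_i$.

Take $\varepsilon$ as in the proof of Lemma \ref{lem_conc}. By \eqref{omega}, for $\mu\le\lambda+\varepsilon$ all the weights are at least
\[
w:=\min_i\Big(1+\delta_i\W_i^{(0)}\big(b_i(\bar\mu+\varepsilon)\big)\Big)^{-1}>0 .
\]
For such $\mu$, \eqref{Q}, Proposition \ref{prop_key} and \eqref{pathwise} give
\[
w\av{(Q^\mu(V)-\Delta)^+}\le A(\mu)\le\av{(D^\mu_\cdot-\Delta)^+}.
\]
For $\mu<\lambda$, the second inequality of Proposition \ref{prop_key} gives in the same way
\[
w\av{(\Delta-Q^\mu(V))^+}\le\widehat B(\mu)\le\Big\langle\Delta-D_\cdot^\mu+\sum_{i\in S}(\ell^{i,\mu}-\ell^i)\Big\rangle\le\av{(\Delta-D_\cdot^\mu)^+}.
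\]
Since $Q^\mu$ is nonincreasing in $\mu$, the first integral in $r$ is at most $\bar I/\varepsilon$ times its part over $(\lambda,\lambda+\varepsilon)$. Note that $\bar I/\varepsilon\ge1$. Letting $T\to\infty$, and using \eqref{cesaro} and bounded convergence, we obtain
\[
\limsup_{T\to\infty}\av{r(V)}\le\frac{\bar I}{\varepsilon w}\Big(\int_\lambda^{\lambda+\varepsilon}\E(D_\infty^\mu-\Delta)^+\ud\mu+\int_0^\lambda\E(\Delta-D_\infty^\mu)^+\ud\mu\Big).
\]
Lemma \ref{lem_conc}, with $N^\mu=D_\infty^\mu$, bounds the right-hand side by $\bar IK/(\varepsilon w)$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem_exist}}\label{app}

We argue for a fixed path of $(Y^1,\dots,Y^n)$. By linear programming duality, $l\in\mathcal K$ maximizes $\sum_il_iI_i(y_i)$ if and only if there is $\Lambda\ge0$ such that
\[
l_i=\delta_i\ \text{ if }I_i(y_i)>\Lambda,\qquad l_i=0\ \text{ if }I_i(y_i)<\Lambda,\qquad\sum_il_i=\Delta\ \text{ if }\Lambda>0 .
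\]

\emph{Uniqueness.} Let $l$ and $l'$ be maximizers for the states $y$ and $y'$, with multipliers $\Lambda$ and $\Lambda'$. Put $S:=\{i:y_i>y_i'\}$. We claim that $\sum_{i\in S}(l_i'-l_i)\le0$.

Suppose that $\Lambda\le\Lambda'$. If $i\in S$ and $l'_i>0$, then $I_i(y_i)>I_i(y'_i)\ge\Lambda'\ge\Lambda$, so $l_i=\delta_i$. Hence every term of the sum is nonpositive.

Suppose that $\Lambda>\Lambda'$. Then $\sum_il_i=\Delta\ge\sum_il_i'$. If $i\notin S$ and $l_i>0$, then $I_i(y_i')\ge I_i(y_i)\ge\Lambda>\Lambda'$, so $l'_i=\delta_i$. Hence $\sum_{i\in S}(l_i'-l_i)\le\sum_{i\notin S}(l_i-l_i')\le0$.

By the claim and Lemma \ref{lem_lattice}(i), two solutions of \eqref{greedy} with the same initial state satisfy $\sum_i(V_t^i-V_t'^{\,i})^+=0$. By symmetry they have the same surplus. Since $I_i(0)<0$, dividends are paid only where $V^i>0$, whereas $R^i$ increases only where $V^i=0$. The surplus therefore determines the rates.

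\emph{Existence.} For $j\ge1$, define a strategy $\ell^{(j)}$ that is constant on each interval $[k/j,(k+1)/j)$. On that interval it equals a maximizer for the state at time $k/j$, with ties broken by label. The cumulative dividends are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and $\ell^{(j)}$ converges weakly in $L^2_{\rm loc}$ to a function $\ell$ with values in the convex set $\mathcal K$.

The Skorokhod map is Lipschitz, so $V^{(j)}$ converges locally uniformly to the surplus $V$ for $\ell$. Hence $I_i(V^{(j),i}_{\lfloor jt\rfloor/j})\to I_i(V_t^i)$ for almost every $t$, and this convergence is locally bounded. For $l\in\mathcal K$ and a bounded interval $J$, we may therefore pass to the limit in
\[
\int_J\sum_i\big(\ell^{(j),i}_t-l_i\big)I_i\big(V^{(j),i}_{\lfloor jt\rfloor/j}\big)\ud t\ge0 .
\]
Taking for $l$ each of the finitely many vertices of $\mathcal K$ gives \eqref{greedy}.

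By uniqueness, the whole sequence converges. The limiting cumulative dividends are thus adapted, and jointly measurable in the initial state and the path. Being Lipschitz, they have a progressively measurable density. Finally, pathwise uniqueness gives the flow property, and the Markov property follows from the independent and stationary increments of $(Y^1,\dots,Y^n)$. \qed

\end{document}
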